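# Serving the Oldest Receiver on a Lossy Gossip Ring Is Order-Optimal Only with Stale Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When symmetric gossiping receivers are fully connected, it is optimal to sample according to a threshold on the transmitter's Version Age of Information (VAoI) and to address direct transmissions to an oldest receiver. We ask whether these two rules remain compatible when gossip is local. We consider $n\to\infty$ receivers on a ring with lossy gossip links, fixed source and channel parameters, and untruncated VAoI. We determine the optimal average VAoI, which has order $\sqrt n$, to within 2.1% asymptotically, using a policy that sends only current samples. In contrast, every policy that serves an oldest receiver and sends samples at most $\tau=o(n^{1/4})$ versions old is worse by an unbounded factor, however it idles or breaks ties. For bounded $\tau$, its VAoI is at least $n^{6/11-o(1)}$. The exponent $1/4$ is sharp: if $\tau/(n^{1/4}\sqrt{\log n})\to\infty$, such a policy can come asymptotically within 6.1% of the optimum.

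## I. Introduction

A monitor of a changing source is useful only while its content is recent. Version Age of Information (VAoI) measures this by counting the source changes that the monitor has missed [1]. When several monitors share a transmitter, the standard rule is to update the one that lags most. This *oldest-first* rule is optimal in symmetric broadcast and queueing models of age [2], [3].

The rule also extends to some networks whose receivers *gossip*. Hasan and Arafa [4] consider a transmitter that samples, transmits, or idles, and two receivers that gossip whenever it does not transmit. They prove that sampling follows a threshold in the transmitter VAoI and that, for symmetric links, the older receiver should be served. They extend both properties to $n$ fully connected receivers in [5]. For rings with uncontrolled source updates, the age has order $\sqrt n$ [6]–[8]. A threshold policy for an energy-harvesting sensor that feeds a ring is obtained in [9]. The closest negative result is [10], where an age-aware choice of which *receivers gossip* does worse than uniform gossip on a ring. These works do not address whom the transmitter should serve on a ring.

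In this work, we place the receivers of [4] on a ring and ask how the two structural rules interact: *how small can the sampling threshold be if the transmitter serves an oldest receiver?* With fixed costs and many receivers, sampling is almost free, so one might expect a small threshold to be harmless.

We show that the threshold must grow polynomially. All our results concern large rings with fixed parameters, lossy gossip, and untruncated VAoI. We first bound the optimal VAoI over all feedback policies, with leading constants $4/3$ and $5\sqrt6/9$. We then prove that an oldest-first policy cannot be order-optimal if it only sends samples that are $o(n^{1/4})$ versions old. Finally, we show that staleness of order $n^{1/4}\sqrt{\log n}$ suffices.

## II. System Model and MDP Formulation

Time is slotted. In each slot, the source generates a new version independently with probability $\alpha$. There is one transmitter (TX), and the receivers are indexed by the ring $\mathbb Z_n$. Let $N_s(t)$, $N_{tx}(t)$ and $N_x(t)$ be the versions held by the source, TX and receiver $x$ at the start of slot $t$. All are initially zero. The VAoIs are
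$$v_{tx}(t)=N_s(t)-N_{tx}(t),\qquad v_x(t)=N_s(t)-N_x(t).$$
Since these grow with $n$, we do not truncate them.

In each slot, TX idles, samples, or transmits to one receiver. Sampling in slot $t$ gives $v_{tx}(t+1)=0$. A transmission succeeds with probability $p$, and is then called a *delivery*. Idle and sampling slots are *gossip slots*. In a gossip slot, each directed link between neighbors succeeds independently with probability $p_v$ and carries the version that its sender held at the start of the slot. Receivers keep the newest version they have seen.

We fix $\alpha,p\in(0,1]$ and $p_v\in(0,1)$. The positive constants $c,C,K$, and the meaning of "large $n$", depend only on these parameters.

A policy $\pi$ may be randomized and may use the entire history. Its average VAoI is
$$\Delta^\pi=\limsup_{T\to\infty}\frac1{nT}\,\mathbb E^\pi\sum_{t<T}\sum_x v_x(t),\qquad \Delta^\star=\inf_\pi\Delta^\pi .$$
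The objective of [4] is the sum VAoI plus transmission and sampling costs $C_{\rm tx}$ and $C_s$. It differs from $n\Delta^\pi$ by at most $\max\{C_{\rm tx},C_s\}$, so our asymptotic comparisons also hold for that objective when the costs are fixed.

A policy is *oldest-first* if every transmission is addressed to a receiver of maximum VAoI. It is *$\tau$-fresh* if it transmits only when $v_{tx}\le\tau$. In particular, a policy that samples whenever $v_{tx}>\tau$ is $\tau$-fresh. Define
$$\Delta_{\rm OF}(\tau)\triangleq\inf\{\Delta^\pi:\pi\text{ is oldest-first and }\tau\text{-fresh}\},\qquad \Lambda\triangleq\alpha\sqrt{\frac{n}{p\,p_v}}.$$
The infimum allows arbitrary idling and tie-breaking.

## III. Properties of Gossip Spreading and Performance of Oldest-First Policies

We first relate VAoI to the spread of recent deliveries, in the spirit of the first-passage description in [7]. We number the gossip slots consecutively and attach independent link outcomes to each number.

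A delivery launches two *fronts*, one in each direction. In each gossip slot, a front advances one step if the link ahead of it succeeds. Its displacement after $g$ gossip slots is therefore $\mathrm{Bin}(g,p_v)$. The delivery *covers* its target and every receiver that its fronts have visited. These receivers hold the delivered version or a newer one.

An *injection* is a delivery that raises its target's version. Let $Y(t,\ell)$ be the number of receivers covered at time $t$ by injections in slots $t-\ell,\dots,t-1$. Put
$$y_\ell=\limsup_{T\to\infty}\frac1T\sum_{\ell\le t<T}\mathbb E\,Y(t,\ell).$$
For $t\ge L$, Doob's $L^2$ inequality gives
$$\mathbb E\max_{0\le\ell\le L}\big|N_s(t)-N_s(t-\ell)-\alpha\ell\big|\le\sqrt L. \tag{1}$$

**Lemma 1 (Coverage).** *For every policy and every integer $L\ge1$,*
$$\Delta^\pi\ge\alpha\sum_{\ell=1}^L\Big(1-\frac{y_\ell}{n}\Big)-\sqrt L .$$

*Proof.* Fix $x$ and $t\ge L$. The values $\ell\le L$ for which $x$ is not counted in $Y(t,\ell)$ form an initial segment $\{1,\dots,A\}$, possibly empty. The version at $x$ is either zero or comes from an injection that covers $x$. Hence $v_x(t)\ge N_s(t)-N_s(t-A)$. By (1), $\mathbb Ev_x(t)\ge\alpha\,\mathbb EA-\sqrt L$. Averaging over $x$ and $t$ proves the claim. ∎

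We now obtain the benchmark for oldest-first policies. The space-time pattern in the upper bound is the L-shaped tiling known from double-loop networks [11].

**Theorem 1 (Optimal VAoI).** *As $n\to\infty$,*
$$\Big(\frac43-o(1)\Big)\Lambda\le\Delta^\star\le\Big(\frac{5\sqrt6}{9}+o(1)\Big)\Lambda .$$
*The upper bound is achieved by a $0$-fresh policy that uses only the acknowledgments of direct transmissions.*

*Proof. Lower bound.* Let $U_j$ and $S_j$ indicate a transmission and a delivery in slot $j$, respectively. With indices ranging over $t-\ell,\dots,t-1$, counting front movements gives
$$\mathbb EY(t,\ell)\le\ell+2p_v\,\mathbb E\sum_{j<k}S_j(1-U_k).$$
The partial sums of $S_j-pU_j$ form a martingale and have expected absolute value at most $\sqrt\ell/2$. Replacing $S_j$ by $pU_j$ therefore changes the bound by at most $\ell^{3/2}$. Writing $N=\sum_jU_j$, we have
$$2\sum_{j<k}U_j(1-U_k)=N(\ell-N)+\sum_{j<k}(U_j-U_k).$$
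The first term is at most $\ell^2/4$. The second telescopes when summed over $t$, so its time average is zero. Thus
$$y_\ell\le pp_v\ell^2/4+2\ell^{3/2}.$$
Lemma 1 with $L=\lfloor2\sqrt{n/(pp_v)}\rfloor$ gives $\Delta^\pi\ge\frac43\Lambda-O(n^{1/4})$.

*Upper bound.* Let $\lambda=p_v/p$, $m=\lfloor\sqrt{n/(6\lambda)}\rfloor$ and $P=2m+1$. Place sites $z_i=\lfloor in/P\rfloor$ for $i\in\mathbb Z_P$. Their spacing is $3m\lambda+O(1)$. TX alternates between sampling and transmitting, and after $k$ deliveries it targets $z_{2k}$. Adjacent sites are thus served alternately, $m$ or $m+1$ deliveries apart.

Fix a large $t$, and give rank $j$ to the $j$th most recent delivery. By Chernoff bounds, the following holds with probability $1-\exp(-\Omega(n^{1/6}))$. For every $j\le2P$, the delivery of rank $j$ occurred $2j/p+O(n^{1/3})$ slots ago, and its fronts have moved $j\lambda+O(n^{1/3})$ steps.

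Consider the arc between two adjacent sites. Up to $O(1)$, the last three deliveries to its ends have ranks $j$, $j+m$ and $j+2m$, for some $j\le m$. Up to $O(n^{1/3})$ receivers, the first covers $j\lambda$ receivers from one end, the second covers $(j+m)\lambda$ from the other end, and the third covers the remaining $(2m-2j)\lambda$. The mean rank on the arc is therefore at most
$$\frac{j^2+(j+m)^2+(2m-2j)(j+2m)}{3m}+O(n^{1/3})=\frac{5m}{3}+O(n^{1/3}).$$
By (1), this event contributes at most $10\alpha m/(3p)+O(n^{1/3})=(5\sqrt6/9+o(1))\Lambda$ to the expected mean VAoI.

For $\ell\ge Cn$ and $t\ge2\ell$, some delivery in $[t-2\ell,t-\ell)$ covers the ring by time $t$, except with probability $\exp(-c\ell)$. Hence $\mathbb Ev_x(t)^2=O(n^2)$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$. ∎

We next turn to oldest-first policies. Such a policy cannot serve anyone else until the oldest version has disappeared. We will show that this forces most injections to fall close to earlier ones.

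Fix a $\tau$-fresh oldest-first policy with $\tau\le n^{1/4}$ and a horizon $T$. We count only injections before $T$. Let $M(t)=\min_xN_x(t)$, which is nondecreasing. The *epoch* of version $a$ is the interval of slots in which $M(t)=a$, and $D_a$ is its length. The *patches* of $a$ are the maximal arcs of receivers that hold $a$ when its epoch begins. Let $W_a$ be their total size. During the epoch, no receiver acquires $a$ and every injection removes a holder of $a$. An epoch therefore contains at most $n$ injections.

Let $B_a$ be the number of injections that carry version $a$. They occur only while $a\le N_s(t)\le a+\tau$. Set
$$B=\lceil K(\tau+\log n)\rceil .$$
For large enough $K$,
$$\mathbb P(B_a>B)\le\mathbb P(\mathrm{Bin}(B,\alpha)\le\tau)\le n^{-2}.$$
Call $a\ge1$ *regular* if $B_a\le B$ and its epoch is nonempty and ends before $T$. Accounting separately for the first and last epochs, we obtain
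$$\mathbb E[\text{number of injections outside regular epochs}]\le 2n+T/n. \tag{2}$$

**Lemma 2 (Patch sizes).** *For large $n$, the following hold.*

1. *Up to the start of its epoch, the holders of a version $a\ge1$ form at most as many arcs as there have been injections of $a$.*
2. *Any $k$ patches of a regular version $a$ contain at most $2kD_a+D_a^2$ receivers in total.*
3. *$\sum_{a\text{ regular}}W_a\le C(Bn)^{1/3}T$.*

*Proof.* In a gossip slot, interior receivers of an arc of holders keep their version. An end can retreat by one step if its outside neighbor is newer, or advance by one step if that neighbor is older. Thus an arc, including a singleton, becomes an arc or disappears. While $M(t)<a$, no injection targets a holder of $a$, so injections do not split these arcs. This proves 1).

After $j$ slots of the epoch, the remains of $k$ patches form at most $k+j$ arcs. The next slot removes at most $2(k+j)$ of their receivers. Summing over $0\le j<D_a$ proves 2).

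By 1), a regular version gains at most $2B$ holders per slot before its epoch. It therefore occupies at least $\sum_{j\ge0}(W_a-2Bj)^+\ge W_a^2/(4B)$ receiver-slot pairs. Consequently, $\sum_aW_a^2\le4BnT$.

By 2), $W_a\le3BD_a$ if $D_a\le B$, and $\sqrt{W_a}\le\sqrt3D_a$ otherwise. Since $\sum_aD_a\le T$, Hölder's inequality for the second group gives
$$\sum_aW_a\le3BT+(4BnT)^{1/3}(\sqrt3\,T)^{2/3}.$$
As $B\le\sqrt n$, this proves 3). ∎

For an injection $e$, let $x_e$ be its target, $t_e$ its slot, and $g_e$ the number of gossip slots before $t_e$. The *distance* between injections $e$ and $e'$ is
$$\max\{|x_e-x_{e'}|,\ |g_e-g_{e'}|\},$$
where $|x-x'|$ is distance on the ring. An injection is *$R$-isolated* if its distance from every earlier injection is at least $R$. Let $I_R$ count these injections.

**Lemma 3 (Isolated injections).** *For large $n$ and every integer $1\le R\le n^{2/3}$,*
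$$\limsup_{T\to\infty}\frac{\mathbb EI_R}{T}\le C\Big(\frac{B^{1/3}}{R^{1/6}}+\frac{(Bn)^{1/3}}{R}\Big).$$

*Proof.* Since $I_R\le T$, we may assume $R\ge B^2$. Put $w=\lceil(BR)^{1/3}\rceil$ and $h=\lfloor R/4\rfloor$. Then $B\le w\le\sqrt R+1$. For large $n$, we also have $w<h$ and $h+2w+1<R/2$. By (2), it suffices to count injections in regular epochs.

*Step 1: Reduction to patches.* Call an injection *slow* if one of its fronts moves fewer than $p_vR/2$ steps in the next $R$ gossip slots. The expected number of slow injections is at most $2T\exp(-cR)\le CT/R$.

Two isolated injections that are not slow and lie in the same epoch have targets at least $p_vR/2$ apart. Otherwise, isolation would place at least $R$ gossip slots between them. The first would then already have covered the second's target, which could no longer hold the oldest version.

A patch of size $W$ therefore receives at most $1+2W/(p_vR)$ such injections. By Lemma 2, the second terms sum to at most $C(Bn)^{1/3}T/R$. It remains to count *marked* patches, meaning those that receive an isolated injection during their epoch.

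*Step 2: Long epochs and wide patches.* If $D_a>w/4$, version $a$ has at most $B\le4D_a\sqrt{B/w}$ patches. Suppose instead that $D_a\le w/4$ and that $k$ of its patches have size greater than $w$. Lemma 2 gives $kw\le kw/2+D_a^2$. Together with $k\le B$, this yields $k\le D_a\sqrt{2B/w}$. The two cases account for at most
$$4T\sqrt{B/w} \tag{3}$$
patches. Call the remaining marked patches *thin*. A thin patch has size at most $w$, and its epoch lasts at most $w/4$ slots.

*Step 3: The history of a thin patch.* Choose one isolated injection $e$ for each thin patch, and assign the patch to window $i=\lfloor g_e/w\rfloor$. Isolated injections in the same window have targets at least $R$ apart. Each window thus contains at most $n$ of them, so we may ignore the finitely many windows with $iw<h$.

For any other window, let $\sigma$ be the gossip slot preceded by exactly $iw-h$ gossip slots. If there is no such slot before $T$, the window is empty.

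An *$a$-gap* is a maximal arc of receivers whose versions are at most $a$. In a gossip slot, an $a$-gap other than the whole ring *erodes*: each end is removed exactly when the link into it from outside succeeds. A *candidate* is a pair $(a,\Gamma)$ such that, at time $\sigma$:

- $a>M(\sigma)$, and $a$ has been injected at most $B$ times;
- $\Gamma\ne\mathbb Z_n$ is an $a$-gap that contains a holder of $a$.

By Lemma 2, version $a$ has at most $\min\{B,B_a\}$ candidates. A candidate is *critical* if eroding $\Gamma$ with the link outcomes of the $h$ gossip slots starting at $\sigma$, ignoring injections, leaves between $1$ and $3w$ receivers.

We claim that the thin patches of the window give critical candidates with pairwise disjoint gaps. Consider such a patch, with version $a$ and chosen injection $e$. For $\sigma\le t\le t_e$, let $\Gamma(t)$ be the $a$-gap containing $x_e$. Then $\Gamma(t_e)$ lies in the patch and has size at most $w$.

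There are fewer than $h+w$ gossip slots between $\sigma$ and $t_e$. By isolation, every intervening injection has its target at least $R$ from $x_e$. Going backward from $t_e$, a gossip slot extends $\Gamma(t)$ by at most one receiver at each end. An injection changes it only if the target is adjacent to it. By backward induction, $\Gamma(t)$ stays within distance $h+2w$ of $x_e$, and no injection changes it.

Thus $\Gamma(\sigma)$ evolves by erosion alone. After $h$ gossip slots, fewer than $w$ remain before $t_e$, so its size then lies between $1$ and $3w$. The largest version inside an eroding gap cannot increase, so $\Gamma(\sigma)$ contains a holder of $a$. Moreover, $t_e-\sigma\ge h>D_a$, so $M(\sigma)<a$. Hence $(a,\Gamma(\sigma))$ is a critical candidate. The gaps obtained from different patches lie within distance less than $R/2$ of targets that are at least $R$ apart. This proves the claim.

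*Step 4: Counting thin patches.* Condition on the history at time $\sigma$. The eroded size of a candidate is $(|\Gamma|-Z)^+$, where $Z\sim\mathrm{Bin}(2h,p_v)$. Since $0<p_v<1$, each value of $Z$ has probability at most $C/\sqrt R$. A candidate is therefore critical with probability at most $\varepsilon=Cw/\sqrt R$. This event depends only on links directed into receivers of $\Gamma$, so the events for disjoint gaps are independent.

For an interval $J$ of versions, let $\nu_i(J)$ count the candidates with versions in $J$. Put $k=\lceil6\varepsilon\nu_i(J)+4\log_2n\rceil$. The probability that some $k$ of them are critical and have disjoint gaps is at most
$$\binom{\nu_i(J)}{k}\varepsilon^k\le\Big(\frac{3\varepsilon\nu_i(J)}{k}\Big)^k\le n^{-4}.$$
At most $n$ versions are present at time $\sigma$, so intervals select at most $n^2$ different nonempty sets of candidates. With probability at least $1-n^{-2}$, no interval has such a collection.

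Let $J_i$ be the smallest interval containing the versions of the window's thin patches. The preceding statement holds for all intervals simultaneously, so it applies to the random interval $J_i$. By Step 3, the expected number of thin patches in the window is at most $6\varepsilon\,\mathbb E\nu_i(J_i)+C\log n$.

Since $M(t)$ is nondecreasing, the sets $J_i\setminus\{\min J_i\}$ are disjoint. There are at most $T/w+1$ windows, and hence
$$\sum_i\nu_i(J_i)\le\sum_aB_a+B(T/w+1)\le2T+B.$$
Up to a term independent of $T$, the expected number of thin patches is therefore at most
$$CT\Big(\frac{w}{\sqrt R}+\frac{\log n}{w}\Big). \tag{4}$$
By the choice of $w$ and $B$, both (3) and (4) are at most $CTB^{1/3}R^{-1/6}$. ∎

We now state the main result.

**Theorem 2 (Penalty of a small sampling threshold).** *For large $n$ and every $0\le\tau\le n^{1/4}$,*
$$\Delta_{\rm OF}(\tau)\ge c\sqrt n\,\Big(\frac{n^{1/4}}{\tau+\log n}\Big)^{2/11}.$$
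*In particular, $\Delta_{\rm OF}(\tau)/\Delta^\star\to\infty$ whenever $\tau=o(n^{1/4})$.*

*Proof.* Let $r^-(e)$ and $r^+(e)$ be the distances from $e$ to the nearest earlier and nearest later injection, with value $\infty$ if there is none. Let $F_R$ count the injections with $r^+(e)\ge R$.

For $R\le n^{2/3}$, attach to $e$ the box $[x_e,x_e+R)\times[g_e,g_e+R)$ in $\mathbb Z_n\times\mathbb Z$. The boxes of the injections counted by $F_R$ are disjoint. If all boxes are added in time order, the box of $e$ contributes at most $2R\min\{r^-(e),R\}$ new points. Therefore,
$$F_R\le\frac2R\sum_e\min\{r^-(e),R\}=\frac2R\sum_{r=1}^RI_r. \tag{5}$$

Let $g(t)$ count the gossip slots before $t$. At time $t$, an injection $e$ in $[t-L,t)$ covers only receivers in the arc with center $x_e$ and radius $g(t)-g_e\le L$. Add these arcs in reverse time order, and let $e'$ be a nearest later injection to $e$.

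If $t_{e'}<t$, the arc of $e$ extends at most $2r^+(e)$ beyond that of $e'$ on either side. If $t_{e'}\ge t$, its radius is at most $r^+(e)$. In all cases, including $r^+(e)=\infty$, it adds at most $1+4\min\{r^+(e),L\}$ receivers. Each injection is counted for at most $L$ values of $t$, so
$$\sum_{L\le t<T}Y(t,L)\le L\Big(T+4\sum_{R=1}^LF_R\Big). \tag{6}$$

For $n^{0.45}\le L\le n^{2/3}$, combining (5), (6) and Lemma 3 gives
$$y_L\le CL\Big(B^{1/3}L^{5/6}+(Bn)^{1/3}\log^2n\Big)\le C_1B^{1/3}L^{11/6},$$
where $C_1\ge1$ is a constant. Choose
$$L=\Big\lfloor\Big(\frac{n}{2C_1B^{1/3}}\Big)^{6/11}\Big\rfloor .$$
This lies in the required range because $B=O(n^{1/4})$. Then $y_\ell\le y_L\le n/2$ for every $\ell\le L$, and Lemma 1 yields
$$\Delta^\pi\ge\alpha L/2-\sqrt L\ge c\,n^{6/11}B^{-2/11}.$$
The constants do not depend on the policy or on $\tau$, which proves the bound. The last assertion follows from Theorem 1. ∎

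The scale $n^{1/4}$ has a simple interpretation. A front travels for about $\sqrt n$ slots, so its arrival time fluctuates by about $n^{1/4}$ slots. An oldest-first policy can absorb this uncertainty if many distant receivers are tied for oldest. TX creates such ties by sending the same sample to many receivers, as the next construction does.

**Theorem 3 (Recovery with stale samples).** *For large $n$ and every $\tau\ge\log^2n$,*
$$\Delta_{\rm OF}(\tau)\le C\sqrt n\,\max\Big\{1,\Big(\frac{n^{1/4}\sqrt{\log n}}{\tau}\Big)^{2/3}\Big\}.$$
*If $\tau/(n^{1/4}\sqrt{\log n})\to\infty$, then $\Delta_{\rm OF}(\tau)\le(\sqrt2+o(1))\Lambda$.*

*Proof.* For a small constant $\kappa>0$, set
$$b=\Big\lfloor\min\Big\{\frac{p\tau}{2},n^{1/3}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac1b\sqrt{\frac{np}{2p_v}},\ \kappa\Big(\frac{n}{b\log n}\Big)^{1/3}\Big\}\Big\rfloor,$$
$$P=2m+1,\qquad s=\frac{n}{Pb},\qquad\lambda=\frac{s}{m+3/2},\qquad H=\frac{\lambda}{p_v}.$$
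Then $m\to\infty$ and $H/m\ge c\kappa^{-3}\log n$. Place sites $z_i=\lfloor is\rfloor$ for $i\in\mathbb Z_{Pb}$.

*The policy.* Divide time into cycles of $n^4$ slots. A cycle begins with $n^2$ sampling slots and continues with frames $f=0,1,\dots$ until it ends. In frame $f$, TX serves the $b$ sites with $mi\equiv f\pmod P$, transmitting to each until success. It then samples for $\lfloor(f+1)H\rfloor-\lfloor fH\rfloor$ slots.

If a scheduled transmission would violate either the oldest-first rule or $v_{tx}\le\tau$, TX instead samples for the rest of the cycle. With this safeguard, the policy is always oldest-first and $\tau$-fresh.

Let $\eta=(\log n)^{-1/4}$. Call a cycle *good* if the schedule, run without the safeguard, has the following properties:

1. All receivers agree after the first $n^2$ slots.
2. Each frame has at most $(1+\eta)b/p$ transmissions.
3. For every $g\le(P+1)H$, each front launched in the cycle has displacement within $\lambda/10$ of $p_vg$ after $g$ gossip slots.

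The individual failure probabilities are at most $\exp(-cn^2)$, $\exp(-c\eta^2b)$ and $2\exp(-cH/m)$, respectively. There are polynomially many events, and $\eta^2b\ge c\log^{3/2}n$. For small enough $\kappa$, a cycle is thus good with conditional probability at least $1-n^{-5}$, whatever its past.

*The safeguard is not used in a good cycle.* Each frame follows a sampling slot, so property 2) gives $v_{tx}\le2b/p\le\tau$ at every transmission.

Label each receiver by the latest frame of the cycle whose deliveries cover it, or by $-1$ if there is none. Versions are nondecreasing in this label. Consider a site of frame $f$ at the start of that frame. It has not been served in the previous $P-1$ frames. Within those frames, its adjacent sites were served $m$ and $m+1$ frames ago, if at all. Their fronts have moved at most
$$(m+1)\lambda+\lambda/10+1<s-1.$$
All other sites are at distance at least $2s-1>2m\lambda+\lambda/10+1$. Hence none of these frames covers the site, and its label is at most $\max\{-1,f-P\}$. If $f<P$, the site is therefore oldest.

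Now let $f\ge P$. Any two adjacent sites were last served $j$ and $j'$ frames ago, where $1\le j<j'\le P$ and $j'-j\in\{m,m+1\}$. Their facing fronts have together moved at least
$$(m+2)\lambda-\lambda/5-2>s+1.$$
Thus every receiver has label at least $f-P$. Again, each site of frame $f$ is oldest, and it remains so until it is served.

*The resulting VAoI.* On the arc between these adjacent sites, the more recent delivery covers a fraction at least $(j-1)/(m+2)$ of the receivers. The mean difference between $f$ and the label is at most
$$j+(m+1)\Big(1-\frac{j-1}{m+2}\Big)\le m+3.$$
Throughout a frame $f\ge P$, the receivers' samples therefore have mean age, in slots, at most
$$A\triangleq(m+4)\Big(\frac{(1+\eta)b}{p}+H+1\Big)=(1+o(1))\Big(\frac{mb}{p}+\frac{n}{2p_vmb}\Big), \tag{7}$$
and maximum age at most $2A=o(n)$. By (1), these slots contribute at most $\alpha A+\sqrt{2A}$ to the average VAoI.

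If a cycle and its predecessor are good, the $O(n^2)$ slots before frame $P$ have VAoI $O(n^2)$. They contribute $O(1)$ to the average. In any cycle immediately preceded by exactly $k$ consecutive bad cycles, the VAoI is at most $(k+2)n^4$. Bad cycles and their successors thus contribute $O(1/n)$. Hence $\Delta^\pi\le(1+o(1))\alpha A$.

If the first term attains the minimum defining $m$, then (7) gives $\alpha A=(\sqrt2+o(1))\Lambda$. This is the case whenever $b\ge Cn^{1/4}\sqrt{\log n}$. Otherwise, $b=\lfloor p\tau/2\rfloor$ and
$$A=O\big(n/(mb)\big)=O\big((n/\tau)^{2/3}\log^{1/3}n\big).$$
Both assertions follow. ∎

## IV. Policy Comparison

The table collects the bounds, omitting $1+o(1)$ factors. Recall that $\Lambda$ has order $\sqrt n$.

| Policy class | Best average VAoI in the class |
|---|---|
| All policies | Between $\frac43\Lambda$ and $1.361\Lambda$ |
| $0$-fresh, arbitrary targets | Between $\frac43\Lambda$ and $1.361\Lambda$ |
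| Oldest-first, $\tau=\omega(n^{1/4}\sqrt{\log n})$ | Between $\frac43\Lambda$ and $\sqrt2\,\Lambda$ |
| Oldest-first, $\tau=o(n^{1/4})$ | $\omega(\Lambda)$ |
| Oldest-first, bounded $\tau$ | At least $c\,n^{6/11}/(\log n)^{2/11}$ |

Sending only current samples costs at most 2.1% asymptotically, and serving only oldest receivers costs at most 6.1%. Imposing both rules costs a factor of at least $n^{1/22-o(1)}$. This lower bound grows slowly, and we make no claim about the size of the loss on small rings.

## V. Conclusion

We examined how the sampling threshold interacts with oldest-first transmission on a large ring with lossy gossip and fixed parameters. For $\tau=n^\beta$, the best $\tau$-fresh oldest-first policy is polynomially suboptimal when $\beta<1/4$ and asymptotically within 6.1% of optimal when $\beta>1/4$. Our bounds leave open a factor of $\sqrt{\log n}$ in the critical threshold, the exact VAoI exponent below it, and the exact leading constant of $\Delta^\star$.
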